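\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{tikz}
\begin{document}
\title{Nonogram: A Short Proof that Inference is co-NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Nonogram is a puzzle in which the cells of a grid are filled so as to match prescribed run lengths in every row and column. Its inference problem asks whether a board that is promised to have a solution has an unassigned cell whose value is forced. Foote and Krizanc showed this problem to be co-NP-complete by simulating Boolean circuits with eight $11\times 11$ gadgets. We give a short proof by a direct reduction from 3-Partition, in which solving the board amounts to stacking bars in bins. Hardness holds even when no cell is assigned in advance, every row has description $[1]$ or $[1,1]$, and all columns but one contain a single run.

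\keywords{Nonogram \and Inference \and 3-Partition \and Complexity of Games}
\end{abstract}

\section{Introduction}

A Nonogram board is a grid in which every row and column carries a list of positive integers, its \emph{description}. A \emph{solution} marks each cell as filled or empty so that the maximal runs of filled cells in each line have the listed lengths, in the listed order. A board with a solution is \emph{consistent}.

Ueda and Nagao \cite{UN} proved that deciding consistency is NP-complete, and a proof through constraint logic appears in \cite{HKRV}. A player, however, knows that a solution exists and wants to find a cell that can be marked without guessing. Scott, Stege and van Rooij \cite{SSR} introduced this \emph{inference} problem for Minesweeper. Foote and Krizanc \cite{FK} posed it for Nonogram and showed it co-NP-complete. Their proof, the only earlier one we know of, assembles a Boolean circuit from eight $11\times11$ gadgets, and refers to \cite{Foote} for the solutions of the gadgets.

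The delicate part of a reduction to inference is that a negative instance must have no inferable cell anywhere on the board. The MIT Hardness Group \cite{MIT} found that an overlooked inference inside a gate invalidated the published proofs for Minesweeper, and gave a corrected proof. For Nonogram, each gadget of \cite{FK} has lines with description $[11]$, whose cells are forced and so have to be regarded as assigned in advance.

The proof given here replaces the circuit by a one-dimensional packing problem. The bars in a bin can be stacked in different orders, so a single sliding argument deals with all cells of the board, and none needs to be assigned in advance. Encoding the numbers of a partition problem as lengths of runs is an old idea in discrete tomography; see Barcucci et al.\ \cite{BDNP} and Woeginger \cite{Woeginger}. Those reductions concern consistency. What we add is a column of long bars that keeps the board consistent, and a supply of short bars that lets every column reach every row when a partition exists.

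In section \ref{sec:inference}, the inference problem is defined and the theorem is proved. The only outside result used is the strong NP-completeness of 3-Partition.

\section{Inference is co-NP-complete, Even on Blank Boards}
\label{sec:inference}

We consider the following problem, called INFERENCE in \cite{FK}.

\paragraph{INSTANCE:} An $m\times n$ Nonogram board $N$, given by its row and column descriptions, and a partial mapping $f$ of cells to values, with the promise that some solution of $N$ extends $f$.

\paragraph{QUESTION:} Is some cell not assigned by $f$ \emph{inferable}, meaning that it has the same value in all solutions extending $f$?

\medskip
An instance is \emph{blank} if $f$ assigns no cell. The question is then simply whether all solutions of $N$ agree on some cell.

An instance of 3-PARTITION consists of positive integers $B$ and $a_1,\dots,a_{3k}$ with $B/4<a_j<B/2$ and $\sum_j a_j=kB$. It asks for a \emph{3-partition}, that is, a division of the $a_j$ into $k$ triples of sum $B$. This problem is NP-complete even when the numbers are written in unary \cite[problem SP15]{GJ}.

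\begin{theorem}
INFERENCE is co-NP-complete. It remains so for blank instances in which every row has description $[1]$ or $[1,1]$ and every column but one has a description consisting of a single number.
\end{theorem}

\begin{proof}
For membership in co-NP we use the same certificate as \cite{FK}. An instance is negative exactly when, for each unassigned cell, there are two solutions extending $f$ that differ on that cell. These are at most $2mn$ grids, and each can be checked in polynomial time.

For hardness, we turn an instance of 3-PARTITION into a consistent blank board $N$ that has an inferable cell if and only if there is no 3-partition.

\paragraph{The board.}
We call the runs prescribed by the column descriptions \emph{bars}. From left to right, the columns are:
\begin{itemize}
\item one column with description $[17B,11B,\dots,11B]$, having $k$ entries in all, whose bars are the \emph{blockers};
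\item for each $j$, a column with description $[2B+a_j]$, whose bar is an \emph{item};
\item $6k+3$ columns with description $[2B]$, whose bars are the \emph{spacers}.
\end{itemize}
The rows form $k+1$ intervals, called \emph{bins}. From top to bottom their heights are
\[
21B,\quad \underbrace{15B,\ \dots,\ 15B}_{k-1},\quad (15k+6)B,
\]
so the last height is the sum of the others. Consecutive bins overlap in exactly one row, called a \emph{joint}. The $k$ joints have description $[1,1]$, and all other rows have description $[1]$. The board has $9k+4$ columns and $(30k+12)B-k$ rows. As $B$ is given in unary, it can be written down in polynomial time.

\paragraph{Solutions and packings.}
A \emph{packing} distributes the bars among the bins and stacks the bars of each bin so that they cover each of its rows exactly once. The blockers must appear in their prescribed order, with at least one row between consecutive ones (Figure \ref{fig:packings}). The board has three properties.

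\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.15cm,y=0.5cm,font=\scriptsize]
\node at (10.5,3.7) {bin 1};
\node at (28.5,3.7) {bin 2};
\node at (54,3.7) {bin 3};
\node at (-3,2.5) {(a)};
\foreach \x in {0,19,21,34,50,52,54,56,58,60,62,64,66,68,70}
  {\draw (\x,2) rectangle +(2,1);}
\draw[fill=black!35] (2,2) rectangle (19,3);  \node at (10.5,2.5) {$17B$};
\draw[fill=black!35] (23,2) rectangle (34,3); \node at (28.5,2.5) {$11B$};
\draw[fill=black!12] (36,2) rectangle (50,3); \node at (43,2.5) {all items};
\node at (-3,0.5) {(b)};
\foreach \x in {0,9,11,13,15,17,19,21,30,32,34,36,55,57,70}
  {\draw (\x,0) rectangle +(2,1);}
\draw[fill=black!12] (2,0) rectangle (9,1);   \node at (5.5,0.5) {triple};
\draw[fill=black!12] (23,0) rectangle (30,1); \node at (26.5,0.5) {triple};
\draw[fill=black!35] (38,0) rectangle (55,1); \node at (46.5,0.5) {$17B$};
\draw[fill=black!35] (59,0) rectangle (70,1); \node at (64.5,0.5) {$11B$};
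\foreach \x in {0,21,36,72} {\draw[very thick] (\x,-0.3) -- (\x,4);}
\end{tikzpicture}
\caption{Two packings for $k=2$, with the top of the board drawn at the left. Blockers are dark and spacers are white. Packing (a) always exists, while (b) needs a 3-partition.}
\label{fig:packings}
\end{figure}

\begin{enumerate}
\item \emph{The bars of any solution form a packing.}

Two bars meet each joint. Each has length at least two, so it also meets the row just above or the row just below. Those rows have one filled cell each, so one of the two bars ends at the joint and the other begins there. Hence every bar lies in a single bin, and the bars of a bin cover each of its rows once. The condition on the blockers is the description of column 1.

\item \emph{Take a packing and a bar $p$, and call the spacers other than $p$ free. If every joint meets a free spacer, then the free spacers can be permuted so that the packing is a solution.}

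A packing satisfies every description, provided that the two bars at each joint are not in adjacent columns. Keep the rows occupied by the free spacers and reassign their columns, of which there are at least $6k+2$. At most $2k$ free spacers meet a joint, and none meets two. Treat these one at a time. Give each an unused column that is not adjacent to the column of the other bar at its joint, if that column is already fixed. This rules out at most $(2k-1)+2$ columns, so a choice always exists. The remaining free spacers take the remaining columns.

\item \emph{The board is consistent.}

For $i\le k$, fill bin $i$ with a spacer, the $i$th blocker and another spacer, in this order. The items and the other $4k+3$ spacers have total length $7kB+(8k+6)B$, so they fill the last bin. Apply property 2 with $p$ a blocker.
\end{enumerate}

\paragraph{Correctness.}
There are two cases.

\begin{enumerate}
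\item \emph{Suppose there is no 3-partition.} We claim that every solution has the first blocker in bin 1. Otherwise, since it is too long for bins $2,\dots,k$, it lies in the last bin, and so do all the blockers after it. By property 1, each of the first $k$ bins is then filled exactly by items and spacers. The height of such a bin is an odd multiple of $B$, and its bars have lengths $2B+a_j$ or $2B$. So the $a_j$ in the bin sum to an odd multiple of $B$, which is at least $B$. Since $\sum_j a_j=kB$, these $k$ sums all equal $B$ and use every item. As $B/4<a_j<B/2$, each sum has three terms. This is a 3-partition, a contradiction.

A bar of length $17B$ within rows $1,\dots,21B$ must cover row $5B$. Hence the cell in row $5B$ and column 1 is inferable.

\item \emph{Suppose there is a 3-partition.} We show that every cell is filled in some solution. This suffices: no row description allows two adjacent filled cells, so every cell is also empty in a solution that fills its left or right neighbor.

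Call the first $k$ bins the \emph{upper slots}. Cut the last bin into $k$ disjoint \emph{lower slots} with the same heights $21B,15B,\dots,15B$. Choose either the upper or the lower slots, and give the $i$th of them the $i$th blocker and two spacers. Distribute the $k$ triples of the 3-partition among the other $k$ slots, one to each, in any order. The items of a triple have total length $7B$, so four spacers complete such a slot, or seven if its height is $21B$. This uses exactly $6k+3$ spacers.

Now fix a cell, in row $r$ and column $c$, and a slot $S$ containing row $r$. Make the choices above so that $S$ receives a bar $p$ of column $c$, and receives a blocker only if $c=1$. Stack every other slot with a spacer at each end.

In $S$, the items other than $p$ have total length at most $7B$, which is less than half the height of $S$. They can therefore be stacked at the top or the bottom of $S$ without covering row $r$. The rest of $S$ is an interval containing row $r$, to be filled by $p$ and spacers. Start with $p$ at the top of this interval, and repeatedly exchange it with the spacer just below it. Each exchange lowers $p$ by $2B$ rows, and $p$ has length at least $2B$, so it skips no row of the interval. Stop when it covers row $r$.

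Of any two consecutive slots, at least one is not $S$, and that one has a spacer other than $p$ at their boundary. Thus consecutive blockers have at least $2B-1$ rows between them, and every joint meets a free spacer. By property 2, there is a solution in which $p$ fills the chosen cell. Hence no cell is inferable.
\end{enumerate}

The complement of 3-PARTITION therefore reduces to INFERENCE, and the instances produced have the stated form. \qed
\end{proof}

\section{Conclusion}

We have reproved the co-NP-completeness of Nonogram inference using a board with two kinds of rows and three kinds of columns. Since the board is blank, it is already co-NP-hard to decide whether a player can make a first move without guessing. Moreover, property 3 constructs a solution in polynomial time. The theorem therefore also holds if the promise of consistency is replaced by a solution supplied with the input.

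\end{document}
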